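# Finding the Best Arm Using Only Variance: The Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget best arm identification with $K$ arms, $T$ pulls and unknown, unequal variances. For sub-Gaussian rewards, Faella, Finzi and Sauro obtained an error exponent of about $T/(2KH_\sigma\ln K)$, where $H_\sigma$ is their variance-based hardness measure. We determine the best possible exponent in terms of this measure for large $K$, assuming only finite variances. For large $H_\sigma$ it is $c_*T/(KH_\sigma)$, where $c_*\approx0.896$. It is attained by an elimination algorithm that ranks the arms by several upper confidence bounds at once. The algorithm takes a target hardness or error probability, an input that heavy tails make unavoidable. Under the original sub-Gaussian hypothesis it needs no target and always satisfies the original bound. If also $K\gg\ln^2T$, it attains $T/(KH_\sigma)$, the optimal exponent of that class for large $H_\sigma$.

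## 1 Introduction

In *fixed-budget best arm identification* (FBBAI), a forecaster may draw $T$ samples from $K$ unknown distributions, called arms, and must then name the arm with the largest mean [1, 10]. In applications such as simulation and on-line testing, the arms can be numerous and their noise levels very different. Often little is known about their tails.

Faella, Finzi and Sauro [7] introduced a hardness measure $H_\sigma$ that accounts for the variances, and used it to bound the error of their variance-based rejects (VBR) algorithm. Their theorem requires sub-Gaussian tails, although $H_\sigma$ involves only two moments, and they left lower bounds open. Later variance-adaptive guarantees require Gaussian [11] or bounded [2] rewards and lose logarithmic factors.

Our main contribution is the *multi-bound rejects* (MBR) algorithm, together with a lower bound that matches its exponent, including the constant. For large $K$ and $H_\sigma$, the results compare as follows.

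| Result | Rewards | Extra input | Prefactor | Exponent, in units of $T/(KH_\sigma)$ |
|---|---|---|---|---|
| VBR [7] | strictly sub-Gaussian | none | about $K^2/2$ | about $1/(2\ln K)$ |
| Theorem 1 | finite variance | target | constant | $c_*\approx0.896$ (optimal) |
| Theorem 2, for $K\gg\ln^2T$ | strictly sub-Gaussian | none | constant | $1$ (optimal) |

Under finite variance we also identify the optimal exponent at every hardness level $H\ge1$, and we show that MBR benefits when most arms are easy to reject. The results are theoretical. The constants that specify "large $K$" are very large, and we report no experiments.

Several ingredients come from earlier work:

- The phase structure follows median elimination [6] and sequential halving [10].
- Spending almost the whole budget on one aggressive first phase is an idea of Hassidim, Kupfer and Singer [8], who used it to obtain a sharp constant for rewards in $[0,1]$.
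- Trimmed means [15] and medians of means [5] are standard estimators for heavy tails.
- Deviation bounds normalized by both true and empirical second moments are studied in [3].
- The constant $c_*$ arises from the classical comparison of relative entropy with triangular discrimination [17].

To our knowledge, the ranking rule, the sharp deviation bound for trimmed samples (Lemma 3(b)) and the resulting optimal exponents are new.

## 2 Preliminaries

### Problem setup

Arm $i\in[K]$ yields independent rewards with mean $\mu_i$ and finite variance $\sigma_i^2$. We assume $K\ge2$ and $T\ge2K$. For the analysis only, the unique best arm has label 1. Its law is $P$, the gaps are $\Delta_i=\mu_1-\mu_i$, and $\Pr(err)$ is the probability of returning another arm. Let

$$h_i=\frac{\sigma_1^2+\sigma_i^2}{\Delta_i^2},\qquad H_\sigma=\max_{i\ne1}h_i,\qquad \bar H=\max\{H_\sigma,1\}.$$

Write $h_{(k)}$ for the $k$-th largest $h_i$, with $h_{(k)}=0$ for $k\ge K$. The finer measure $G_\sigma=\max_k k\,h_{(k)}$ lies between $H_\sigma$ and $\sum_{i\ne1}h_i$.

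A variable $X$ with mean $\mu$ is *sub-Gaussian with parameter* $\tau$ if $\mathbb Ee^{\lambda(X-\mu)}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$. It is *strictly* sub-Gaussian if $\tau$ can be its standard deviation. We write $H_\tau$ for $H_\sigma$ with parameters $\tau_i$ in place of the $\sigma_i$.

Call a finite-variance law $Q$ an *$H$-rival* of $P$ if $\mu_Q<\mu_P$ and $\sigma_P^2+\sigma_Q^2\le H(\mu_P-\mu_Q)^2$. Define

$$\Gamma_P(H)=\min\Big\{\frac1H,\ \inf_{Q\text{ an }H\text{-rival of }P}\mathrm{KL}(Q\|P)\Big\},\qquad \Gamma(H)=\inf_P\Gamma_P(H),$$

where $P$ ranges over the finite-variance laws. Both functions are non-increasing in $H$, and shifting or positively rescaling $P$ does not change $\Gamma_P$. Finally, let

$$c_*=\inf_{u\ge0,\ u\ne1}\frac{(1+u)(u\ln u-u+1)}{(1-u)^2}.$$

Numerically, $c_*\approx0.896$, attained near $u=0.22$. The proofs only need $3/4\le c_*\le1$. The lower estimate follows from the standard inequality $u\ln u-u+1\ge3(u-1)^2/(2u+4)$, and the upper one from $u=0$.

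**Lemma 1.** *Let $H\ge1$.*

*(a) $c_*/(H+\frac12)\le\Gamma(H)\le c_*/H$. In particular, $1/(2H)\le\Gamma_P(H)\le1/H$.*

*(b) $\Gamma((1+u)H)\ge(1-4u)\Gamma(H)$ for $u\in[0,1]$.*

*(c) If $P$ is strictly sub-Gaussian, then $\Gamma_P(H)\ge(1-3/\sqrt H)/H$.*

**Proof.** Throughout, $D=\mu_P-\mu_Q$.

(a) Let $Q$ be an $H$-rival of $P$. Let $p,q$ be their densities with respect to a common measure, and put $V=\int(p-q)^2/(p+q)$. The definition of $c_*$ gives $\mathrm{KL}(Q\|P)\ge c_*V$. If $z$ is the midpoint of the means, then $D=\int(x-z)(p-q)$. By Cauchy–Schwarz,
$$D^2\le V(\sigma_P^2+\sigma_Q^2+D^2/2)\le V(H+\tfrac12)D^2,$$
which proves the lower bound.

For the upper bound, let $P,Q$ be Poisson with means $b$ and $ub$, where $b=(1+u)/(H(1-u)^2)$. If $u>1$, negate both variables. Then $Q$ is an $H$-rival of $P$ and $\mathrm{KL}(Q\|P)=b(u\ln u-u+1)$. The infimum over $u$ is $c_*/H$. This also shows that the cap $1/H$ does not affect $\Gamma$.

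(b) Let $Q$ be an $H'$-rival of $P$, where $H'=(1+u)H$. Put $w=1/H-1/H'\le\min\{\frac12,u/H\}$. Let $P'$ be the mixture of $P$ with a point mass of weight $w$ at $\mu_P+H'D$. The gap between $P'$ and $Q$ is $DH'/H$, and their variances sum to at most
$$H'D^2+wH'^2D^2=H(DH'/H)^2.$$
So $Q$ is an $H$-rival of $P'$. Since $\mathrm{KL}(Q\|P')\le\mathrm{KL}(Q\|P)-\ln(1-w)$, we obtain $\Gamma(H)\le\Gamma(H')+2u/H\le\Gamma(H')+4u\Gamma(H)$.

(c) If $P$ is a point mass, no rival has finite divergence. Otherwise standardize $P$. Expanding $\mathbb E\cosh(\lambda X)\le e^{\lambda^2/2}$ at $0$ gives $\mathbb EX^4\le3$. Hence $\ln\mathbb Ee^{-\lambda X^2}\le-\lambda+3\lambda^2/2$ for $\lambda>0$.

Let $Q$ be an $H$-rival with $\kappa=\mathrm{KL}(Q\|P)\le1/H$. Apply the variational inequality $\mathbb E_Qf\le\kappa+\ln\mathbb E_Pe^f$ to $f=-\lambda x$ and to $f=-\lambda x^2$. Optimizing $\lambda$ gives $D^2\le2\kappa$ and $\mathbb E_QX^2\ge1-\sqrt{6\kappa}$. Therefore
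$$2\kappa(H+1)\ge(H+1)D^2\ge1+\mathbb E_QX^2\ge2-\sqrt{6/H},$$
which implies the claim. □

### Previous algorithms

**VBR: Variance-based rejects [7].** VBR adds a confidence-interval rejection test to successive rejects [1]. Let $\overline{\log}K=\frac12+\sum_{i=2}^K\frac1i$. For strictly sub-Gaussian arms, its guarantee is

$$\Pr(err)\le\frac{(K-1)(K+2)}2\exp\Big(-\frac{T-K}{2(K+1)\,\overline{\log}K\;H_\sigma}\Big).\tag{1}$$

**SHAdaVar: Sequential halving with estimated variances [11].** For Gaussian arms, its proved exponent is asymptotically $T\min_{i\ne1}\Delta_i^2/(4K\log_2K\,\max_i\sigma_i^2)$.

**FC2FB: Fixed confidence to fixed budget [2].** Applied to the algorithm of [14], this reduction gives an exponent of order $T/(A\ln T)$ for rewards in $[0,1]$. Up to logarithms, $A=\sum_i(\sigma_i^2/\Delta_i^2+1/\Delta_i)$, with $\Delta_1$ the smallest gap. This can beat any bound in terms of the $h_i$ when the best arm is much noisier than the others. Section 4 shows that this advantage disappears when only finite variances are assumed.

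**Methods for heavy tails.** Kagrecha, Nair and Jagannathan [9] obtain errors $\exp(-\Omega(T^{1-q}))$, for any $q\in(0,1)$, without prior information. They also show that exponential decay is then impossible. Li, Fan and Hong [13] show that UCB rules need budgets only linear in $K$ when variances are uniformly bounded. One can also sample uniformly and apply the optimal mean estimator of Lee and Valiant [12] to differences of rewards. For large $H_\sigma$ and small $\delta$, this gives error $\delta$ with $(2+o(1))KH_\sigma\ln(K/\delta)$ pulls. For large $K$, MBR needs about $1.116\,KH_\sigma\ln(1/\delta)$ pulls, and this is optimal.

## 3 Multi-Bound Rejects Algorithm

An unlucky best arm can have a low empirical mean, a low empirical variance, or both. The weight $\gamma$ that protects it in an index "mean $+\,\gamma\cdot$ standard deviation" depends on which of these has happened. MBR tries a grid of weights and rejects an arm only if it ranks poorly for all of them.

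Fix $\varepsilon\in(0,1/10]$ and let $\eta=1/\lceil200/\varepsilon\rceil$. From now on, $C$ denotes a sufficiently large constant that depends only on $\varepsilon$ and may change between occurrences. Put
$$K_r=\eta^{2(r-1)}K,\qquad n_1=\lfloor(1-3\eta)T/K\rfloor .$$

The algorithm uses *levels* $\ell_1,\dots,\ell_R$, chosen in one of two modes.

- In *tuned mode* it receives a target $H\ge1$. The only level is $\ell_1=n_1/H$. If this is below $\eta^{-8}$, there is no level.
- In *free mode* the levels are the numbers $\ell_j=\eta^{-8}(1+\eta)^{j-1}$ that do not exceed $n_1$. Thus $R\le C\ln T$.

The number $L$ of filtering phases is the number of $r\ge1$ with $K_r>\eta^{-10}R$. If $R=0$, we set $L=0$. Note that $L\le\ln K$. Let $\ell_{1,j}=\ell_j$ and, for $2\le r\le L$,
$$n_r=\Big\lfloor\eta\Big(2^{1-r}+\frac1L\Big)\frac T{K_r}\Big\rfloor,\qquad \ell_{r,j}=3\ell_j+6\ln r .$$
For all $r\le L$, let $k_{r,j}=\lceil\eta^4K_r/j^2\rceil+2\eta^{-6}$.

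**Algorithm 1: MBR.** Ties are broken arbitrarily.

1. Set $S_1=[K]$.
2. For $r=1,\dots,L$:
   - Draw $n_r$ fresh samples from each arm of $S_r$.
   - Initialize $S_{r+1}$ with the arm of largest empirical mean.
   - For $j=1,\dots,R$:
     - Let $\hat H=n_r/\ell_{r,j}$ and $t=\lceil\eta^3\ell_{r,j}\rceil$.
     - For each arm $i\in S_r$, set aside its $t$ largest and $t$ smallest samples. Let $m_i$ and $s_i^2$ be the mean and variance of the empirical distribution of the rest.
     - For $q=1,\dots,1/\eta$, let $\gamma_q=(1-2\eta)\sin(q\eta\pi/2)/\sqrt{\hat H}$. Add to $S_{r+1}$ the $2k_{r,j}$ arms with largest $m_i+\gamma_qs_i$, or all of $S_r$ if it has fewer arms.
3. Divide the remaining budget equally among the arms of $S_{L+1}$. Using only these samples, return the arm with the largest estimate. In free mode the estimate is the empirical mean. In tuned mode it is the median of the means of $\lceil n_1/H\rceil$ equal blocks.

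Our bounds are expressed through
$$\mathcal E(H)=\exp\Big(-(1-\varepsilon)\,\Gamma_P\big((1+\varepsilon)H\big)\frac TK\Big)\ \le\ \exp\Big(-\frac{(1-2\varepsilon)\,c_*\,T}{K(H+\frac12)}\Big),\tag{2}$$
where the inequality follows from Lemma 1(a).

**Theorem 1.** *Let $K\ge C$ and let all arms have finite variance. In tuned mode with target $H$,*
$$\Pr(err)\le C\,\mathcal E(H)$$
*whenever at least one of the following holds:*

*(i) $H_\sigma\le H$;*

*(ii) $T\ge C\,G_\sigma\ln K\,\big(\frac T{KH}+\ln\ln K\big)$.*

**Theorem 2.** *In free mode, the following hold.*

*(a) If all arms have finite variance, then $\Pr(1\notin S_{L+1})\le C\,\mathcal E(\bar H)$.*

*(b) If the arms are sub-Gaussian with parameters $\tau_i$, then, with $\Lambda=C\ln T$,*
$$\Pr(err)\le C\,\mathcal E(\bar H)+\Lambda\exp\Big(-\frac T{\Lambda H_\tau}\Big).$$
*Moreover, for every $K$, the bound (1) holds with $H_\tau$ in place of $H_\sigma$.*

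*(c) If the arms are strictly sub-Gaussian, $H_\sigma\ge9/\varepsilon^2$ and $K\ge C\ln^2T$, then*
$$\Pr(err)\le C\exp\Big(-\frac{(1-3\varepsilon)T}{KH_\sigma}\Big).$$

We first check the schedule, then analyse a single arm, and then a single phase.

**Lemma 2.** *We have $|S_r|\le K_r$ for $r\le L+1$, and $n_r/\ell_{r,j}\ge n_1/\ell_j\ge1$ for $r\le L$. At least $\eta T$ pulls remain for step 3.*

**Proof.** For $r\le L$ we have $R<\eta^{10}K_r$, so
$$|S_{r+1}|\le1+\frac2\eta\sum_{j\le R}\Big(\frac{\eta^4K_r}{j^2}+3\eta^{-6}\Big)\le4\eta^3K_r+7\eta^{-7}R\le11\eta^3K_r\le K_{r+1}.$$
Hence the first phase uses at most $(1-3\eta)T$ pulls, and the later filtering phases together use at most $2\eta T$. For $r\ge2$, we have $n_r\ge\lfloor(2\eta)^{1-r}T/K\rfloor\ge4^{r-1}n_1$ and $\ell_{r,j}\le4^{r-1}\ell_j$. □

**Lemma 3.** *Let $\eta^{-8}\le\ell\le n$, $\hat H=n/\ell$ and $t=\lceil\eta^3\ell\rceil$. Compute $m$ and $s$ as in Algorithm 1 from $n$ independent samples of any law $P$ with mean $\mu$ and finite variance $\sigma^2$.*

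*(a) With probability at least $1-3e^{-\eta^6\ell}$, both $m\le\mu+\eta\sigma/\sqrt{\hat H}$ and $s\le(1+\eta)\sigma$.*

*(b) With $H'=(1+8\eta)\hat H$,*
$$\Pr\Big(\mu-m>(1-3\eta)\sqrt{(\sigma^2+s^2)/\hat H}\Big)\le Ce^{-(1-3\eta)n\Gamma_P(H')}.$$

**Proof.** The case $\sigma=0$ is trivial, so assume $\mu=0$ and $\sigma=1$. Let $X_1,\dots,X_n$ be the samples, and let $I$ index the $N=n-2t$ retained ones. We have $\eta^3\ell\le t\le2\eta^3\ell$ and $N\ge(1-4\eta^3)n$.

For $B\ge9$, put $M=\sqrt{Bn/t}$ and $Y_v=X_v\mathbf 1\{|X_v|\le M\}$. For every $u>0$,

$$\Pr\big(|X_v|>M\text{ for at least }t\text{ indices}\big)\le\tbinom ntM^{-2t}\le(e/B)^t,\tag{3}$$

$$\Pr\Big(\sum_vY_v^2>(1+u)n\Big)\le\exp\Big(-\frac{u^2t}{(2+u)B}\Big),\tag{4}$$

$$\Pr\Big(\sum_vY_v>tM\Big)\le e^{t/B-t}.\tag{5}$$

Inequality (3) combines Chebyshev's inequality with a union bound. Inequality (4) is the multiplicative Chernoff bound for the variables $Y_v^2/M^2\in[0,1]$, whose means sum to at most $t/B$. For (5), use $e^y\le1+y+y^2$ on $[-1,1]$ and $\mathbb EY_v\le\mathbb E[X_v^2;|X_v|>M]/M$. These give $\mathbb Ee^{Y_v/M}\le1+M^{-2}$, and Markov's inequality applies. Outside the event in (3), $X_v=Y_v$ for every $v\in I$.

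(a) Take $B=9$ and $u=\eta$. Each of the three probabilities is at most $e^{-\eta^2t/27}\le e^{-\eta^6\ell}$. Outside the three events,
$$s^2\le\frac{(1+\eta)n}N\le(1+\eta)^2,\qquad m\le\frac{3tM}N=\frac{9\sqrt{tn}}N\le\frac{13\eta^{3/2}}{\sqrt{\hat H}}\le\frac\eta{\sqrt{\hat H}}.$$

(b) We first cover the event by boundedly many linear ones. Let
$$\rho^2=1+\frac1N\sum_{v\in I}X_v^2=1+s^2+m^2.$$
Apply (3) and (4) with $B=\exp(1+\eta^{-3})$ and $u=3B\eta^{-3}$. They show that $\rho\le C$, except with probability $2e^{-\ell}\le2e^{-n\Gamma_P(H')}$.

Put $H_1=\hat H/(1-3\eta)^2\ge1$. On the event in (b), we have $m<0$ and $\rho^2<(H_1+1)m^2$. Since $H'\ge(1+\eta)H_1$, we also have $H'+1\ge(1+\eta/2)(H_1+1)$. Let $a$ be the largest integer power of $1+\eta$ not exceeding $\rho$. Then
$$-m\sqrt{H'+1}>(1+\eta^2/2)\rho\ge\frac{\rho^2}{2a}+\frac a2 .$$
In other words, $\sum_{v\in I}g_a(X_v)>0$, where
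$$g_a(x)=-x\sqrt{H'+1}-\frac{1+x^2}{2a}-\frac a2 .$$
Only $C$ values of $a$ can occur when $1\le\rho\le C$. It therefore suffices to bound the probability of this event for one fixed $g=g_a$.

If $P(g>0)=0$, that probability is zero. Otherwise let $Z(\lambda)=\mathbb Ee^{\lambda g(X)}$, which is finite for $\lambda\ge0$ because $g$ is bounded above. Since $\mathbb Eg(X)<0$ and $Z(\lambda)\to\infty$, it has a minimizer $\lambda>0$. Let $Q$ have the bounded density $f=e^{\lambda g}/Z(\lambda)$ with respect to $P$. Then $Q$ has finite variance and $\mathbb E_Qg=0$, so
$$-\mu_Q\sqrt{H'+1}=\frac{1+\sigma_Q^2+\mu_Q^2}{2a}+\frac a2\ge\sqrt{1+\sigma_Q^2+\mu_Q^2}.$$
Thus $Q$ is an $H'$-rival of $P$, and $-\ln Z(\lambda)=\mathrm{KL}(Q\|P)\ge\Gamma_P(H')$. On our event it follows that $\prod_{v\in I}f(X_v)\ge e^{N\Gamma_P(H')}$.

The set $I$ depends on the data, so we pass to a product over all samples:
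$$W=\prod_{v=1}^n\big(\eta+(1-\eta)f(X_v)\big),\qquad\mathbb EW=1.$$
Each factor is at least $\eta$. By the weighted AM–GM inequality, it is also at least $f(X_v)^{1-\eta}$. Our event therefore forces $W\ge\eta^{2t}e^{(1-\eta)N\Gamma_P(H')}$. By Lemma 1(a), $\ell\le3n\Gamma_P(H')$, so
$$2t\ln(1/\eta)\le4\eta^2\ell\le\eta n\Gamma_P(H').$$
Since $N\ge(1-\eta)n$, Markov's inequality completes the proof. □

**Lemma 4.** *Fix $r\le L$ and $j\le R$. Write $n=n_r$, $\ell=\ell_{r,j}$, $k=k_{r,j}$ and $\hat H=n/\ell$. If $h_{(k)}\le\hat H$, then*
$$\Pr(1\in S_r\setminus S_{r+1})\le C\exp\big(-(1-3\eta)\,n\,\Gamma_P((1+8\eta)\hat H)\big).$$

**Proof.** Condition on a set $S_r$ containing arm 1. Outside the event of Lemma 3(b),
$$\mu_1-m_1\le(1-3\eta)\sqrt{(\sigma_1^2+s_1^2)/\hat H}.$$
Choose a grid angle $\varphi=q\eta\pi/2$ within $\eta\pi/2$ of the direction of the vector $(\sigma_1,s_1)$. If the vector is zero, any $q$ will do. Since $\cos(\eta\pi/2)\ge1-\eta$,

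$$\mu_1-m_1\le\frac{1-2\eta}{\sqrt{\hat H}}\,(\sigma_1\cos\varphi+s_1\sin\varphi).\tag{6}$$

Call an arm $i\ne1$ *regular* if it satisfies both inequalities of Lemma 3(a). For a regular arm with $h_i\le\hat H$,

$$\mu_1-m_i\ge(1-\eta)\Delta_i>(1-2\eta)\sqrt{\frac{\sigma_1^2+s_i^2}{\hat H}}\ge\frac{1-2\eta}{\sqrt{\hat H}}\,(\sigma_1\cos\varphi+s_i\sin\varphi).\tag{7}$$

Subtracting (6) from (7) cancels both unknowns $\mu_1$ and $\sigma_1$, and leaves
$$m_1+\gamma_qs_1>m_i+\gamma_qs_i.$$

Fewer than $k$ arms have $h_i>\hat H$. So arm 1 can miss the top $2k$ for $\gamma_q$ only if at least $k$ arms are irregular. By independence, the latter event has probability at most
$$\big(3eK_re^{-\eta^6\ell}/k\big)^k\le\big(3ej^2\eta^{-4}e^{-\eta^6\ell}\big)^k\le e^{-\eta^6\ell k/2}\le e^{-\ell}.$$
The middle step uses $\eta^6\ell/2\ge\eta^{-2}(1+\eta(j-1))/2\ge\ln(3ej^2\eta^{-4})$. Finally, $\ell\ge n\Gamma_P((1+8\eta)\hat H)$. □

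We now combine the phases. Let $H\ge1$, and suppose that some level $j$ satisfies

$$n_1/\ell_j\le(1+\eta)H\qquad\text{and}\qquad h_{(k_{r,j})}\le n_r/\ell_{r,j}\ \text{ for all }r\le L.\tag{8}$$

We have $(1+8\eta)(1+\eta)\le1+\varepsilon$, $(1-3\eta)n_1\ge(1-\varepsilon)T/K-1$ and $\Gamma_P\le1$. So both $e^{-\ell_j}$ and the bound of Lemma 4 for $r=1$ are at most $C\mathcal E(H)$. For $r\ge2$, Lemma 1(a) shows that the bound of Lemma 4 is at most $Ce^{-\ell_{r,j}/3}=Ce^{-\ell_j}/r^2$. Summing over $r$, we find that (8) implies

$$\Pr(1\notin S_{L+1})+e^{-\ell_j}\le C\,\mathcal E(H).\tag{9}$$

Note also that if $n_1/H<\eta^{-8}$, then $T/(KH)\le C$. In that case $C\mathcal E(H)\ge1$ and there is nothing to prove.

**Proof of Theorem 1.** By the last remark we may assume $R=1$. Under (i), condition (8) follows from Lemma 2. Under (ii), use
$$h_{(k_{r,1})}\le\frac{G_\sigma}{\eta^4K_r},\qquad n_r\ge\frac{\eta T}{2LK_r},\qquad\ell_{r,1}\le6\Big(\frac T{KH}+\ln\ln K\Big).$$
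These give (8) once the constant in (ii) is at least $12\eta^{-5}$. So (9) holds in both cases.

It remains to analyse step 3. At most $\eta^{-10}$ arms survive, and each receives at least $\lfloor\eta^{11}T\rfloor$ samples. These form $b=\lceil\ell_1\rceil\le2T/(KH)$ blocks. Either hypothesis, together with $K\ge C$, gives $KH\ge C\bar H$. Each block therefore has at least $\lfloor\eta^{11}KH/2\rfloor\ge120\bar H$ samples.

By Chebyshev's inequality, a block mean of arm $i$ is farther than $\sigma_i/(2\sqrt{\bar H})$ from $\mu_i$ with probability at most $1/30$. The median is that far with probability at most $2^b30^{-b/2}\le e^{-\ell_1}$. Moreover, $(\sigma_1+\sigma_i)/(2\sqrt{\bar H})<\Delta_i$. Hence, if arm 1 has survived, step 3 fails with probability at most $\eta^{-10}e^{-\ell_1}$. The theorem follows from (9). □

**Proof of Theorem 2.** (a) We may assume $n_1/\bar H\ge\eta^{-8}$. The largest level $\ell_j\le n_1/\bar H$ satisfies $\bar H\le n_1/\ell_j\le(1+\eta)\bar H$. By Lemma 2, condition (8) holds with $H=\bar H$, so (9) applies.

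(b) With $n$ samples per arm, the empirical mean of a given suboptimal arm reaches that of arm 1 with probability at most $e^{-n/(2H_\tau)}$.

For the first bound we may assume $R\ge1$. Then $|S_{L+1}|\le\eta^{-10}R\le C\ln T$, and each survivor receives at least $\eta T/(2|S_{L+1}|)$ samples. A union bound and (a) give the claim.

For the second bound, observe that arm 1 is lost only in a phase where another arm reaches its empirical mean. If $L=0$, there are $K-1$ comparisons, each with $n=\lfloor T/K\rfloor\ge(T-K)/K$. If $L\ge1$, then $K>\eta^{-10}$, and there are at most $\sum_rK_r\le2K$ comparisons, each with $n\ge n_1\ge T/(2K)$. In both cases the union bound is at most the right-hand side of (1), with $H_\tau$ in place of $H_\sigma$.

(c) Put $x=T/(KH_\sigma)$. We may assume $x\ge1$. Lemma 1(c) gives $\mathcal E(H_\sigma)\le e^{-(1-3\varepsilon)x}$. When $K\ge\Lambda^2$, the second term in (b) is at most $\Lambda e^{-\Lambda x}\le e^{-x}$. □

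A user who has no bound on $H_\sigma$ can specify an error probability $\delta\in(0,\frac12)$ instead. Let $C$ be the constant of Theorem 1, let $K\ge C$, and run tuned mode with
$$H=\frac{(1-2\varepsilon)c_*T}{K\ln(C/\delta)}-\frac12 .$$
By (2), the error is at most $\delta$ on every finite-variance instance for which
$$T\ge\min\Big\{\frac{K(\bar H+\frac12)}{(1-2\varepsilon)c_*}\ln\frac C\delta,\ \ C'\,(K+G_\sigma\ln K)\ln\frac{\ln K}\delta\Big\},$$
where $C'$ depends only on $\varepsilon$. Indeed, the first expression gives $H\ge\bar H$, and the second gives $H\ge1$ together with (ii). The same run thus has the sharp worst-case constant and an instance-dependent guarantee like that of sequential halving. For guarantees of the latter kind, a factor $\ln K$ is in general necessary even for Bernoulli arms [4].

## 4 Lower Bounds

### Probability of misidentification

We hide one good arm among identical rivals, in the style of [16].

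**Theorem 3.** *Let $Q$ be an $H$-rival of $P$ with $\kappa=\mathrm{KL}(Q\|P)<\infty$, and let $K\ge4/\varepsilon$. For every algorithm, there is an instance with one arm of law $P$ and $K-1$ arms of law $Q$ on which*
$$\Pr(err)\ge\frac\varepsilon{30}\exp\Big(-(1+\varepsilon)\frac{\kappa T}K\Big).$$

**Proof.** Under $\Pr_0$, let all arms have law $Q$. Under $\Pr_i$, let arm $i$ have law $P$ instead. Let $Z_i$ be the sum of $\ln(dQ/dP)$ over the observed rewards of arm $i$. For every event $A$ of the interaction, a change of measure gives $\Pr_i(A)\ge\mathbb E_0[\mathbf 1_Ae^{-Z_i}]$. In particular, $\mathbb E_0Z_i^-\le\mathbb E_0e^{-Z_i}\le1$. Wald's identity gives $\sum_i\mathbb E_0Z_i\le\kappa T$.

Draw $i$ uniformly, independently of a run under $\Pr_0$. Then $\mathbb EZ_i^+\le\kappa T/K+1$. Put $z=(1+\varepsilon)(\kappa T/K+1)$. By Markov's inequality, $Z_i\le z$ with probability at least $\varepsilon/2$. The algorithm returns $i$ with probability $1/K\le\varepsilon/4$. Therefore
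$$\frac1K\sum_i\Pr\nolimits_i(\text{output}\ne i)\ge\frac\varepsilon4e^{-z},$$
which implies the claim. □

**Corollary 1.** *Let $e^*(K,T,H)$ be the minimax probability of misidentification over all finite-variance instances with $H_\sigma\le H$. For $H\ge1$ and $K\ge C$,*
$$\frac\varepsilon{30}\,e^{-(1+\varepsilon)\Gamma(H)T/K}\ \le\ e^*(K,T,H)\ \le\ C\,e^{-(1-5\varepsilon)\Gamma(H)T/K}.$$
*Hence $-\frac KT\ln e^*(K,T,H)\to\Gamma(H)$ as $K$ and $T/K$ tend to infinity at any relative rate. Moreover, $H\,\Gamma(H)\to c_*$ as $H\to\infty$.*

**Proof.** For the lower bound, let $\kappa$ approach $\Gamma(H)$ in Theorem 3. For the upper bound, combine Theorem 1(i) with Lemma 1(b). The last claim is Lemma 1(a). □

Two Gaussian laws with unit variance and gap $\sqrt{2/H}$ have $\kappa=1/H$. So the constant $1$ in Theorem 2(c) is also optimal. This provides a lower bound for sub-Gaussian arms, as asked in [7], in minimax form.

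Next, let $P$ be Bernoulli with mean $1/(H+1)$, and let $Q$ be the point mass at $0$. Then $\kappa\le1/H$, so the exponent is at most about $T/(KH)$, although $\sum_i\sigma_i^2/\Delta_i^2=H$. Under finite variance alone, the variance of the best arm must therefore be paid once per competitor, as it is in the $h_i$.

### On the need for a target

Theorem 1 uses a target, and the error bounds of Theorem 2 use light tails. One cannot dispense with both. The following argument adapts the impossibility results of [5, 9].

**Proposition 1.** *Fix $K\ge2$ and $c_0,C_0>0$. No algorithm satisfies $\Pr(err)\le C_0e^{-c_0T/\bar H}$ for all $T$ and all finite-variance instances.*

**Proof.** Suppose that one does. Choose $A>0$ with $C_0e^{-c_0A/4}\le\frac12$, and put $p=A/T$ for $T>A$. Let one arm be constantly 1, let a second arm take values in $\{0,2/p\}$, and let all others be constantly 0.

If the value $2/p$ has probability $p$, the second arm is best and $\bar H\le4/p$. It is then returned with probability at least $\frac12$. If that value has probability $p^2/4$, the first arm is best and $\bar H\le4$.

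The divergence of the first interaction from the second is at most $Tp\ln(4/p)=A\ln(4T/A)$. By data processing, the error $y$ on the second instance satisfies
$$\tfrac12\ln(1/y)-\ln2\le A\ln(4T/A).$$
So $y$ decays at most polynomially in $T$, a contradiction. □

### On the choice of γ

Ranking by the empirical mean alone cannot attain these exponents. Let $K\ge3$, let arm 1 be Gaussian, and let all other arms equal the same constant. After $n$ samples, arm 1 has the lowest empirical mean with probability $e^{-(1+o(1))n/(2H_\sigma)}$. A first phase that rejects by empirical mean therefore limits the exponent to $T/(2KH_\sigma)$.

The same estimate holds for the first rejection of VBR, since its bonus is of order $n^{-1/2}$ and is independent of the Gaussian empirical mean. There $n\sim T/(K\overline{\log}K)$, so the factor $2\,\overline{\log}K$ in (1) reflects the actual error of VBR. MBR uses bonuses $\gamma_qs_i$ that remain comparable to the gaps as $n$ grows.

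## 5 Conclusions

For many arms with finite variances and $H_\sigma\le H$, the optimal error exponent in FBBAI is $\Gamma(H)T/K$, and $\Gamma(H)$ lies between $c_*/(H+\frac12)$ and $c_*/H$. MBR attains it by ranking trimmed samples with several confidence multipliers. Compared with (1), this removes the tail assumption, the quadratic prefactor and the logarithm in the exponent. On strictly sub-Gaussian arms with large $H_\sigma$ and $K\gg\ln^2T$, MBR attains the optimal exponent of that class with no target.

Three questions remain open here: the exact finite-variance exponent for small $K$, the sharp constant for $G_\sigma$, and whether a version of MBR with practical constants keeps the same guarantees.
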